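# Sharp Error Floors for Robust Matrix Completion with Redescending Losses over the Nuclear Norm Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of Welsch-loss matrix completion over a nuclear norm ball when the scale and the radius are optimally tuned. The $n\times n$ target has bounded rank and coherence. An adversary corrupts a small fraction $\alpha$ of the observations in each row and column, and there is no other noise. Entries are sampled at any rate above $C_\alpha\log n/n$. Relative to the signal amplitude, the worst-case mean absolute error is of order $\alpha^2$ for global minimizers and $\alpha/\sqrt{\log(1/\alpha)}$ for critical points. The rank-one updating algorithm of Yang, Feng and Suykens incurs the larger error on a single data set, for every scale and every radius up to twice the true nuclear norm, and for every radius under full observation. Both orders are cases of one formula for a class of redescending losses.

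## 1 Introduction

Robust matrix completion seeks a low-rank matrix from a sample of its entries, some of which are grossly wrong. The standard convex approach combines the nuclear norm with the least absolute deviation (LAD) loss [1, 2]. Yang, Feng and Suykens [14] argued that an unbounded loss leaves gross errors too much influence. They replaced it by the bounded Welsch loss, with scale $\sigma$, and minimized over a nuclear norm ball of radius $\beta$. They proved that the limit points of a rank-one updating algorithm are critical points. They did not bound the distance from these points to the true matrix.

We ask how small this distance can be made, and how much a global solver would gain. When the uncorrupted entries are exact, one might expect the error to vanish as $\sigma\to0$. In the worst case it does not, for the following reason.

With an outlier fraction $\alpha$, outliers of size $\sigma$ cause a bias of order $\alpha\sigma$, so $\sigma$ should be small. But a small $\sigma$ makes it cheap to give up a whole row of correct entries and to spend the released nuclear norm on outliers. For a signal of unit amplitude, this trade pays once $\sigma\ll\alpha$. A local method can fail much earlier, because it hardly feels correct entries that are far from its iterate.

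We prove matching upper and lower bounds on the resulting error floor. For critical points it is set by the tangent slope of the loss, and for global minimizers by the chord slope. Table 1 lists examples. In this model the bounded losses have the highest floors, and the Welsch loss has the highest of all for critical points.

**TABLE 1** Order of the worst-case mean absolute error under optimal tuning. The setting is unit amplitude, bounded rank and coherence, exact inliers, small $\alpha$, and sampling rate at least $C_\alpha\log n/n$.

| Loss | Influence function | Critical points | Global minimizers |
|---|---|---|---|
| Welsch | $xe^{-x^2}$ | $\alpha/\sqrt{\log(1/\alpha)}$ | $\alpha^2$ |
| Geman–McClure | $x/(1+x^2)^2$ | $\alpha^{4/3}$ | $\alpha^2$ |
| Cauchy | $x/(1+x^2)$ | $\alpha^2$ | $\alpha^2/\log(1/\alpha)$ |
| Smoothed power, $0<\theta<1$ | $x(1+x^2)^{\theta/2-1}$ | $\alpha^{(2-\theta)/(1-\theta)}$ | $\alpha^{(2-\theta)/(1-\theta)}$ |

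The closest statistical results concern regression. Loh [10] and Elsener and van de Geer [4] bound the error of stationary points in a region of positive curvature around the truth. Mei, Bai and Montanari [11] describe the landscape under symmetric noise. Zhang, Mei, Shi and Xu [15] identify a trade-off between robustness and tractability, and obtain error bounds linear in the contamination fraction. Hammouda, Ndaoud and Seghouane [5] analyze Welsch regression after a convex initialization. For location estimates, it is known that too small a scale can make a redescending estimator break down; see [7].

For matrix completion, error bounds for convex robust estimators appear in [3, 8], and iterations with decreasing thresholds converge linearly to the true matrix [13]. The minimax lower bounds of [8] apply to all estimators.

Our results differ from these in two ways. The upper bounds cover all critical points in the ball, with no initialization and no entrywise constraint. The lower bounds hold where LAD recovers the matrix exactly, so they measure the cost of the loss itself. To our knowledge, none of the orders in Table 1 was known.

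Section 2 formulates the problem and Section 3 recalls the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

## 2 Problem Formulation

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the spectral, nuclear and entrywise $\ell_1$ norms, and $|\cdot|$ for the Euclidean norm. The matrix $Z_E$ agrees with $Z$ on the index set $E$ and vanishes elsewhere. A *line* is a row or a column.

Let $L^*=U\Sigma V^\top\in\mathbb R^{n\times n}$ be the compact singular value decomposition of a nonzero target. The rows of $U$ and $V$, viewed as column vectors, satisfy
$$|U_i|^2\le \nu/n,\qquad |V_j|^2\le\nu/n .$$
Thus $\nu\ge1$ is the rank times the usual coherence parameter. The *amplitude* $M=\nu\|L^*\|/n$ bounds the magnitude of every entry of $L^*$.

Each index belongs to $\Omega$ independently with probability $p$, and $d=np$. A data matrix $B$ is *$\alpha$-corrupted* if
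$$\Gamma=\{(i,j)\in\Omega: B_{ij}\ne L^*_{ij}\}$$
has at most $\alpha d$ entries in every line. The corruptions may depend on $\Omega$.

For a loss $\ell$ with influence function $\psi=\ell'$, put $\ell_\sigma(x)=\sigma^2\ell(x/\sigma)$ and $\psi_\sigma(x)=\sigma\psi(x/\sigma)$. The model is
$$\min_L\ F_\sigma(L)=\sum_{(i,j)\in\Omega}\ell_\sigma(L_{ij}-B_{ij})\quad\text{s.t.}\quad\|L\|_*\le\beta. \tag{1}$$
The Welsch loss $\ell(x)=(1-e^{-x^2})/2$ gives problem (8.4) of [14].

For a feasible $L$, we always write $\Delta=L-L^*$ and $G=\nabla F_\sigma(L)$, and we define
$$\operatorname{err}(L)=\frac{\|\Delta\|_1}{n^2},\qquad \operatorname{gap}(L)=\max_{\|W\|_*\le\beta}\langle G,L-W\rangle=\langle G,L\rangle+\beta\|G\|.$$
The point $L$ is *critical* if its gap is zero. Given $L^*$, $\Omega$ and $\alpha$, the error floor for critical points is
$$\mathcal R_{\rm crit}=\inf_{\sigma,\beta>0}\ \sup_{B\ \alpha\text{-corrupted}}\ \sup_{L\text{ critical for (1)}}\operatorname{err}(L).$$
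The floor $\mathcal R_{\rm glob}$ is defined in the same way with global minimizers. In both cases the tuning may use knowledge of $L^*$.

### 2.1 Extending to Other Redescending Losses

We allow any even, continuously differentiable loss with $\ell(0)=0$ and the following properties, for some $c_0,C_0>0$.

- The function $\psi$ is 1-Lipschitz, $0<\psi(x)\le1$ for $x>0$, and $\psi(x)\ge c_0x$ on $[0,2]$.
- We have $\psi(x)\to0$ as $x\to\infty$, and $\psi(xy)\le C_0\psi(x)\psi(y)$ for $x,y\ge1$.

All losses in Table 1 qualify. For the Welsch loss, the last inequality follows from $x^2y^2\ge x^2+y^2-1$. The other influence functions are comparable to powers of $x$ on $[1,\infty)$.

Positive constants $c,C$ depend only on the loss and may change between occurrences. A subscript $\alpha$ or $\nu$ indicates an additional dependence.

Let $\chi(x)=\ell(x)/x$ be the chord slope, with $\chi(0)=0$. For $g\in\{\psi,\chi\}$ and $a>0$, define
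$$T_g(a)=\min\{x\ge1: g(x)\le a\}.$$
We will show that the two worst-case floors have orders $M\alpha/T_\psi(\alpha)$ and $M\alpha/T_\chi(\alpha)$. For the Welsch loss, $T_\psi(\alpha)\asymp\sqrt{\log(1/\alpha)}$. For every bounded loss in the class, $T_\chi(\alpha)\asymp1/\alpha$.

**PROPOSITION 1** For $x,y\ge1$ we have $\ell(xy)\le C\ell(x)\ell(y)$. Moreover, for each $\delta>0$ there is $\Lambda\ge1$ such that, for $g\in\{\psi,\chi\}$ and all $a>0$,
$$g(y)\le\delta a\quad\text{whenever } y\ge\Lambda T_g(a).$$
In particular, $T_g(\delta a)\le\Lambda T_g(a)$.

**PROOF** For $1\le u\le x$ we have $\psi(x)\le C_0\psi(u)$. Hence $\ell(x)\ge\ell(1)+(x-1)\psi(x)/C_0\ge cx\psi(x)$, and
$$\ell(xy)=\ell(x)+x\int_1^y\psi(xu)\,du\le\ell(x)+C_0x\psi(x)\ell(y)\le C\ell(x)\ell(y).$$
So both choices of $g$ satisfy $g(xy)\le Cg(x)g(y)$, and both tend to zero at infinity. For $y\ge T_g(a)$ this gives $g(y)\le Ca\,g(y/T_g(a))$, which proves the second claim. ∎

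## 3 Computational Algorithm

The method of [14] for (1) is the following Frank–Wolfe iteration.

**Algorithm 1** Fix $l,\mu\in(0,1)$ and set $L^{(0)}=0$. For $k=0,1,\dots$:

- If $\operatorname{gap}(L^{(k)})=0$, keep the iterate unchanged.
- Otherwise, take a leading singular pair $(u,v)$ of $\nabla F_\sigma(L^{(k)})$ and set
$$L^{(k+1)}=(1-\gamma)L^{(k)}-\gamma\beta uv^\top .$$
Here $\gamma$ is the largest of $1,l,l^2,\dots$ that decreases $F_\sigma$ by at least $\mu\gamma\operatorname{gap}(L^{(k)})$.

For the Welsch loss, the gap tends to zero and every limit point is critical [14, Theorem 8.2]. Indeed, a full step decreases $F_\sigma$ by at least $\mu$ times the gap. Since the gradient is 1-Lipschitz, a shortened step decreases it by at least a fixed multiple of the squared gap.

## 4 Upper Bound Analysis

**THEOREM 1** *Suppose that $\nu\alpha\le c$ and $d\ge C\nu^2\log n$, and let $\beta=\|L^*\|_*$. With probability at least $1-1/n$, for every $\alpha$-corrupted $B$ we have*
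$$\operatorname{err}(L)\le C\nu^2\alpha\sigma$$
*in each of the following cases:*

1. *$\sigma\ge9M/T_\psi(36\nu\alpha)$, and $L$ is feasible with $\operatorname{gap}(L)\le nd(\nu\alpha\sigma)^2$;*
2. *$\sigma\ge9M/T_\chi(36\nu\alpha)$, and $L$ is a global minimizer of (1).*

*On the same event,*
$$\mathcal R_{\rm crit}\le C_\nu\frac{M\alpha}{T_\psi(\alpha)},\qquad \mathcal R_{\rm glob}\le C_\nu\frac{M\alpha}{T_\chi(\alpha)} .$$

A redescending loss barely sees very large errors, and the ball contains matrices with very large entries. We therefore need to control the whole error by its moderate entries. This takes two lemmas.

Let $N$ be the norm whose unit ball is the convex hull of the matrices
$$xy^\top,\qquad \sqrt{n/\nu}\;e_i(Vz)^\top,\qquad \sqrt{n/\nu}\;(Uz)e_j^\top,$$
where $x,y,z$ are unit vectors and $e_i$ is a coordinate vector. Then $N(Z)\le\|Z\|_*$. If $E$ has at most $\rho$ entries in every line, then
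$$\|Z_E\|_1\le\rho N(Z). \tag{2}$$
It suffices to check (2) on the generating matrices. For the first type, use $|x_iy_j|\le(x_i^2+y_j^2)/2$. The other two types are supported on one line and have entries bounded by one.

**LEMMA 1** If $d\ge\log n$, then with probability at least $1-1/n$,
$$\left|\frac{\|Z_\Omega\|_1}{d}-\frac{\|Z\|_1}{n}\right|\le\epsilon N(Z)\quad\text{for all }Z,\qquad \epsilon=C\sqrt{\frac{\log n}{d}}. \tag{3}$$

**PROOF** We use symmetrization, contraction and concentration, as in [3]. Let $\delta_{ij}$ be the indicators of $\Omega$, and put
$$S=\sup_{N(Z)\le1}\Big|\sum_{i,j}(\delta_{ij}-p)|Z_{ij}|\Big| .$$
Let $R_{ij}=\xi_{ij}\delta_{ij}$, where the $\xi_{ij}$ are independent random signs. Symmetrization and contraction [9] give
$$\mathbb ES\le4\,\mathbb E\sup_{N(Z)\le1}\langle R,Z\rangle .$$

The last supremum is the maximum of $\|R\|$ and the $2n$ quantities
$$\sqrt{n/\nu}\,\Big|\sum_jR_{ij}V_j\Big|,\qquad \sqrt{n/\nu}\,\Big|\sum_iR_{ij}U_i\Big| .$$
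Each is the norm of a sum of independent centered terms of norm at most one, with variance parameter at most $d$. By the matrix Bernstein inequality [12], each exceeds $u$ with probability at most $2n\exp(-u^2/(2d+2u/3))$. A union bound and integration yield $\mathbb ES\le C\sqrt{d\log n}$.

If $N(Z)\le1$, then (2) gives $|Z_{ij}|\le1$ and $p\sum Z_{ij}^2\le p\|Z\|_1\le d$. Thus the summands defining $S$ are bounded by one and have total variance at most $d$. Talagrand's inequality in the form of [6] gives
$$\mathbb P(S\ge\mathbb ES+u)\le\exp\left(-\frac{u^2}{2d+4\mathbb ES+3u}\right).$$
Take $u=C\sqrt{d\log n}$ and divide by $d$. ∎

**LEMMA 2** Suppose that (3) holds and $\nu(\alpha+\epsilon)\le1/8$. Let $\|L\|_*\le\|L^*\|_*$, and put
$$m=\sum_{(i,j)\in\Omega\setminus\Gamma:\ |\Delta_{ij}|\le9M}|\Delta_{ij}| .$$
If $E$ has at most $\rho$ entries in every line, then $\|\Delta_E\|_1\le18\nu\rho m/d$.

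**PROOF** Factor $L=XY^\top$ with $\|X\|_F^2=\|Y\|_F^2=\|L\|_*$. Give row $i$ the weight $|X_i|^2$ and column $j$ the weight $|Y_j|^2$. Call a line *heavy* if its weight exceeds $8M$. If there are $\kappa$ heavy lines, of total weight $H$, then $\kappa M\le H/8$.

Let $P$ and $Q$ be the coordinate projections onto the heavy rows and heavy columns. Put
$$D=(I-P)\Delta(I-Q),\qquad K=PL^*+L^*Q-PL^*Q .$$
The entries of $D$ are bounded by $9M$. Also, $L^*+D-K=(I-P)XY^\top(I-Q)$, so
$$\|L^*+D-K\|_*\le\tfrac12\big(\|(I-P)X\|_F^2+\|(I-Q)Y\|_F^2\big)\le\|L^*\|_*-H/2. \tag{4}$$

Write $Z^\perp=(I-UU^\top)Z(I-VV^\top)$. The rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$ have squared norm at most $M$. Therefore
$$\langle UV^\top,PL^*+L^*Q\rangle=\|PU\Sigma^{1/2}\|_F^2+\|QV\Sigma^{1/2}\|_F^2\le\kappa M,$$
and $\|PL^*Q\|_*\le\kappa M/2$. Since $K^\perp=-(PL^*Q)^\perp$, we obtain
$$\langle UV^\top,K\rangle+\|K^\perp\|_*\le2\kappa M\le H/4 .$$

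Now apply the subgradient inequality
$$\|L^*+Z\|_*\ge\|L^*\|_*+\langle UV^\top,Z\rangle+\|Z^\perp\|_*$$
to $Z=D-K$. Together with (4), it gives
$$\|D^\perp\|_*+H/4\le-\langle UV^\top,D\rangle\le(\nu/n)\|D\|_1. \tag{5}$$

Next,
$$e_ie_j^\top-(e_ie_j^\top)^\perp=(UU_i)e_j^\top+e_i(VV_j)^\top-(UU_i)(VV_j)^\top,$$
and each term on the right has $N$-norm at most $\nu/n$. Hence $N(D-D^\perp)\le3(\nu/n)\|D\|_1$. Combining this with (5), and then using (3) and (2), we find
$$N(D)+\frac H4\le\frac{4\nu}{n}\|D\|_1\le4\nu\Big(\frac md+(\alpha+\epsilon)N(D)\Big).$$
It follows that $N(D)+H/2\le8\nu m/d$.

Finally, let $(i,j)$ lie on a heavy line. Then $|\Delta_{ij}|\le\frac98\max(|X_i|^2,|Y_j|^2)$, and the maximum is the weight of a heavy line through $(i,j)$. Charging the entry to that line gives
$$\|\Delta_E\|_1\le\rho\big(N(D)+\tfrac98H\big)\le18\nu\rho m/d. \qquad\blacksquare$$

**PROOF OF THEOREM 1** We work on the event (3), and choose the constants so that Lemma 2 applies. Put $a=36\nu\alpha$, which we may assume is at most $c_0/2$. Lemma 2 gives $\|\Delta_\Gamma\|_1\le am/2$.

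In case 1, take $g=\psi$ and use $\langle G,\Delta\rangle\le\operatorname{gap}(L)$ together with $|G_{ij}|\le\sigma$ on $\Gamma$. In case 2, take $g=\chi$ and use $F_\sigma(L)\le F_\sigma(L^*)$ together with the $\sigma$-Lipschitz continuity of $\ell_\sigma$. After division by $\sigma$, both cases give
$$\sum_{(i,j)\in\Omega\setminus\Gamma}|\Delta_{ij}|\,g(|\Delta_{ij}|/\sigma)\le\frac{am}{2}+nd\,a^2\sigma. \tag{6}$$

Since $g(x)\ge c_0x/2$ on $[0,1]$, we have $g\ge a$ on $[2a/c_0,\,T_g(a)]$. By assumption, $9M/\sigma\le T_g(a)$. So (6) shows that the terms of $m$ that exceed $2a\sigma/c_0$ sum to at most $m/2+nd\,a\sigma$.

The other terms sum to at most $2|\Omega|a\sigma/c_0$. Applying (3) to the all-ones matrix gives $|\Omega|\le2nd$. Thus $m\le Cnd\,a\sigma$, and Lemma 2 with $\rho=n$ yields
$$\operatorname{err}(L)\le\frac{18\nu m}{nd}\le C\nu^2\alpha\sigma .$$
To bound the floors, take the smallest allowed $\sigma$ and use $T_g(\alpha)\le C_\nu T_g(36\nu\alpha)$ from Proposition 1. ∎

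**REMARK 1** On the same event, LAD has no floor. A minimizer of $\|(L-B)_\Omega\|_1$ over the same ball satisfies $m\le\|\Delta_\Gamma\|_1\le18\nu\alpha m$. Hence $m=0$, and $L=L^*$ by Lemma 2. Exact recovery by convex programs is well known [1, 2]; we record this version only for comparison.

## 5 Lower Bound Analysis

Let $q=\lceil1/\alpha\rceil$ and $n=65qs$, where $s$ is an integer, and put $h=qs$. With $J_h$ the $h\times h$ all-ones matrix, the target throughout this section is
$$L^*=\operatorname{diag}(J_h,0).$$
It has rank one, $\nu=65$, $M=1$ and $\|L^*\|_*=h$.

**THEOREM 2** *Let $\alpha\le c$ and $d\ge C_\alpha\log n$. For this target, with probability at least $1-2/n$,*
$$\mathcal R_{\rm crit}\ge\frac{c\alpha}{T_\psi(\alpha)},\qquad \mathcal R_{\rm glob}\ge\frac{c\alpha}{T_\chi(\alpha)} .$$
*For the second bound, one data matrix serves for all $\sigma$ and $\beta$. When $\beta\le2\|L^*\|_*$, every global minimizer for that data matrix has at least the stated error.*

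**THEOREM 3** *Under the same assumptions, let $\ell$ be the Welsch loss. There is a fixed matrix $B$ for which the following holds with probability at least $1-2/n$. The matrix $B$ is $\alpha$-corrupted, and for all $\sigma>0$, $0<\beta\le2\|L^*\|_*$ and $l,\mu\in(0,1)$, every limit point of Algorithm 1 satisfies*
$$\operatorname{err}(L)\ge\frac{c\alpha}{\sqrt{\log(1/\alpha)}} .$$
*If $p=1$, this holds for every $\beta>0$.*

Theorem 1 matches all three bounds up to constants. Because the data in Theorem 3 are fixed, choosing the parameters from the stated range by cross validation cannot help.

### 5.1 Data Setting

Divide the indices into $65q$ consecutive groups of size $s$. This divides a matrix into $s\times s$ blocks. We work on the event that (3) holds and that every line has between $ps/2$ and $2ps$ observations in each block it meets. Since $ps=d/(65q)$, Lemma 1 and Chernoff's bound give this event probability at least $1-2/n$ when $C_\alpha$ is large.

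As $2ps\le\alpha d$, any modification of $L^*$ confined to the diagonal blocks is $\alpha$-corrupted. For $0<t\le1/8$ and $b\in\{0,1/2\}$, define
$$B(t,b)=\operatorname{diag}\big(J_h-t\,I_q\otimes J_s,\ \ b\,I_{64q}\otimes J_s\big).$$
We call the leading $h\times h$ part the *first square* and the trailing $64h\times64h$ part the *second square*. Let $\Gamma_1$ and $\Gamma_2$ be the observed entries in their respective diagonal blocks. With $w=phs$,
$$|\Gamma_1|\ge\frac w2,\qquad|\Gamma_2|\ge32w,\qquad\frac{w}{nd}=\frac{hs}{n^2}=\frac1{65^2q}\ge c\alpha .$$

The value of $t$ will depend only on $\alpha$ and the loss. By enlarging $C_\alpha$, we may therefore assume that $th\ge1$ and $\epsilon\le c_0wt/(16nd)$. If $\|L\|_*\le2h$, then $N(\Delta)\le3h\le n$, and (3) shows that
$$\|\Delta_\Omega\|_1\ge c_0wt/8\quad\Longrightarrow\quad\operatorname{err}(L)\ge c\alpha t. \tag{7}$$
Note also that $c_0\le1$.

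### 5.2 Critical Points and Global Minimizers

The next two lemmas treat large and small scales.

**LEMMA 3** For the data $B(t,b)$ and any $\sigma\ge t/2$, every critical point satisfies $\|\Delta_\Omega\|_1\ge c_0wt/4$.

**PROOF** Since zero is feasible, $\langle G,L\rangle\le0$. We bound each observed term $G_{ij}L_{ij}$ from below. Such a term can be negative only if $0<L_{ij}<B_{ij}\le1$.

Outside $\Gamma_1$, every term is at least $-|\Delta_{ij}|$. Indeed, consider a negative term. If $L^*_{ij}=1$, then $|G_{ij}|\le|\Delta_{ij}|$ and $0<L_{ij}<1$. If $L^*_{ij}=0$, then $|G_{ij}|\le1$ and $L_{ij}=\Delta_{ij}$.

On $\Gamma_1$, write $x=\Delta_{ij}$. The term equals
$$\psi_\sigma(t+x)+x\psi_\sigma(t+x)\ge\psi_\sigma(t)-|x|-t|x|,$$
because the second summand is negative only for $-t<x<0$. Summing all terms gives
$$2\|\Delta_\Omega\|_1\ge|\Gamma_1|\psi_\sigma(t)\ge c_0wt/2. \qquad\blacksquare$$

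**LEMMA 4** There is $c_1>0$, depending only on the loss, with the following property. If $\chi(2/t)\le c_1\alpha$ and $\sigma\le t/2$, then every global minimizer for the data $B(t,0)$ satisfies
$$\|\Delta_\Omega\|_1\ge wt/8\qquad\text{or}\qquad\operatorname{err}(L)\ge t/65^2 .$$

**PROOF** Suppose that both inequalities fail. Then fewer than $w/4$ observed entries have $|\Delta_{ij}|>t/2$. So at least $w/4$ entries of $\Gamma_1$ have residual at least $t/2$, and
$$F_\sigma(L)\ge(w/4)\,\ell_\sigma(t/2). \tag{8}$$
Moreover, $\|\Delta\|_1<th^2$, which gives
$$\beta\ge\|L\|_*\ge\langle L,L^*\rangle/h\ge(1-t)h .$$

We construct a better feasible point. Put $h'=\lfloor(1-2t)h\rfloor$. Let $L'$ agree with $B(t,0)$ on its leading $h'\times h'$ submatrix and vanish elsewhere. It is a difference of positive semidefinite matrices with traces $h'$ and $th'$. Hence
$$\|L'\|_*\le(1+t)h'\le(1-t)h\le\beta .$$

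Since $h-h'\le3th$, the nonzero residuals of $L'$ lie on at most $6th$ lines of the first square. Each such line has at most $2ph$ observations in that square, and each residual has magnitude at most one. Proposition 1, applied with $x=t/(2\sigma)$ and $y=2/t$, gives
$$F_\sigma(L')\le12tqw\,\ell_\sigma(1)\le Ctqw\,\ell(2/t)\,\ell_\sigma(t/2)\le Cq\,\chi(2/t)\,w\,\ell_\sigma(t/2).$$
Here $q\chi(2/t)\le2c_1$. For small $c_1$, comparison with (8) shows that $F_\sigma(L')<F_\sigma(L)$, a contradiction. ∎

**PROOF OF THEOREM 2** Take $g=\psi$ for critical points and $g=\chi$ for global minimizers. By Proposition 1, we can choose $t=c/T_g(\alpha)\le1/8$ so that
$$g(y)\le\min\{c_1,\psi(1)/8\}\,\alpha\quad\text{for all }y\ge2/t. \tag{9}$$

If $\beta>2h$, then $B(t,0)$ is feasible. It is a global minimizer for its own data, and its error is $ths/n^2\ge c\alpha t$. So assume that $\beta\le2h$.

If $\sigma\ge t/2$, Lemma 3 and (7) give error at least $c\alpha t$ at every critical point for $B(t,0)$. If $\sigma<t/2$, Lemma 4 and (7) give the same bound at every global minimizer. This proves the claims about global minimizers.

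It remains to produce a bad critical point when $\sigma<t/2$. Let $A$ be the $n\times n$ indicator matrix of the observations in the last diagonal block. Let $(u,v)$ be a leading singular pair of $A$, and put
$$L=\beta uv^\top,\qquad B=L^*+L+\sigma A .$$
These data differ from $L^*$ only in the last diagonal block. The gradient at $L$ is
$$G=-\sigma\psi(1/\sigma)L^*_\Omega-\sigma\psi(1)A .$$

The two summands occupy disjoint rows and columns. The observation counts give $\|L^*_\Omega\|\le2qps$ and $\|A\|\ge ps/2$. By (9), $\psi(1/\sigma)\le\psi(1)/(4q)$, so $\|G\|=\sigma\psi(1)\|A\|$. Therefore $\langle G,L\rangle=-\beta\|G\|$, and $L$ is critical. It vanishes on the first square, so $\operatorname{err}(L)\ge65^{-2}$. ∎

### 5.3 The Rank-One Updating Algorithm

The existence of a bad critical point does not mean that Algorithm 1 finds it. We now use the outliers in the second square to attract every update.

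**LEMMA 5** Consider the Welsch loss and the data $B(t,1/2)$, where $\alpha\le1/e$ and $t=1/(8\sqrt{\log(1/\alpha)})$. If $\sigma\le t/2$ and $\beta\le2h$, then every iterate of Algorithm 1 is supported on the second square.

**PROOF** The claim holds for $L^{(0)}=0$. Suppose that it holds for an iterate $L$. Then $G=\operatorname{diag}(G_1,G_2)$, with one part on each square. The residuals in the first square have magnitude between $7/8$ and $1$, so
$$\|G_1\|\le2qps\,\exp\left(-\frac{49}{64\sigma^2}\right).$$

By (2), $\|L_{\Gamma_2}\|_1\le2ps\cdot2h=4w$. Since $|\Gamma_2|\ge32w$, at least $16w$ entries of $\Gamma_2$ have $|L_{ij}|\le1/4$. Their residuals have magnitude between $1/4$ and $3/4$.

Let $Z$ be the restriction of $L-B$ to the second square. Then $\|Z\|_*\le2h+32h$. Each observed residual $x$ in that square contributes $x^2e^{-x^2/\sigma^2}\ge0$ to $\langle G_2,Z\rangle$. Hence
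$$34h\,\|G_2\|\ge\langle G_2,Z\rangle\ge w\exp\left(-\frac{36}{64\sigma^2}\right).$$
Combining the two estimates,
$$\frac{\|G_2\|}{\|G_1\|}\ge\frac{1}{68q}\exp\left(\frac{13}{64\sigma^2}\right)\ge\frac{\alpha^{-51}}{136}>1 .$$
Every leading singular pair of $G$ therefore belongs to $G_2$. The next iterate is again supported on the second square, whatever the step size. ∎

**PROOF OF THEOREM 3** Use the data of Lemma 5, and let $L$ be a limit point. It is critical.

Suppose that $\beta\le2h$. For $\sigma\ge t/2$, Lemma 3 and (7) give $\operatorname{err}(L)\ge c\alpha t$. For $\sigma<t/2$, Lemma 5 gives $\operatorname{err}(L)\ge65^{-2}$.

Now let $p=1$ and $\beta>2h$. If an iterate is constant on every block, so is its gradient. The leading singular vectors of a nonzero matrix of this kind are constant on every index group. By induction, all iterates are constant on blocks, and so is $\Delta$. Summing over the blocks gives $\|\Delta\|_*\le\|\Delta\|_1/s$.

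If $G=0$, then $L=B$ and $\|\Delta\|_1\ge ths$. Otherwise, the zero gap forces $\|L\|_*=\beta>2h$, so $\|\Delta\|_1\ge s\|\Delta\|_*>hs$. In both cases $\operatorname{err}(L)\ge c\alpha t$. ∎

**REMARK 2** The lower bounds also hold for the relative Frobenius error reported in [14], since $\|\Delta\|_F/\|L^*\|_F\ge65\operatorname{err}(L)$ for our target.

**REMARK 3** Theorem 3 does not cover $\beta>2h$ when $p<1$. Such radii fail in another way on the data $B=B(1/8,0)$. Every critical point satisfies
$$0\le\langle G,L-B\rangle\le-(\beta-\|B\|_*)\|G\|,$$
and $\|B\|_*\le9h/8$. Hence $G=0$, so every observed outlier is fitted exactly.

## 6 Conclusion

For bounded rank and coherence and a sufficient sampling rate, we found the worst-case order of the mean absolute error of model (1) under optimal tuning. For the Welsch loss, the convergence to critical points proved in [14] yields error of order $\alpha/\sqrt{\log(1/\alpha)}$. A global solver would improve this to $\alpha^2$, and no further.

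Our upper bounds concern mean absolute error, and their dependence on $\nu$ is not claimed to be sharp. Our examples use structured outliers, so they do not conflict with the experiments in [14]. Matching upper bounds in the Frobenius norm, and the floors for randomly placed outliers, are not settled here.

## References

1. E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3):11, 2011.
2. Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis. Low-rank matrix recovery from errors and erasures. arXiv:1104.0354.
3. A. Elsener and S. van de Geer. Robust low-rank matrix estimation. arXiv:1603.09071.
4. A. Elsener and S. van de Geer. Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.
5. I. Hammouda, M. Ndaoud, and A.-K. Seghouane. Robust regression under adversarial contamination: Theory and algorithms for the Welsch estimator. arXiv:2412.19183.
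6. T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33(3):1060–1077, 2005.
7. J. Klooster and B. Nielsen. On (in)consistency of M-estimators under contamination. arXiv:2502.09145.
8. O. Klopp, K. Lounici, and A. Tsybakov. Robust matrix completion. arXiv:1412.8132.
9. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
10. P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics*, 45(2):866–896, 2017.
11. S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A):2747–2774, 2018.
12. J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
13. T. Wang and K. Wei. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446.
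14. Y. Yang, Y. Feng, and J. A. K. Suykens. Robust matrix completion through nonconvex approaches and efficient algorithms. In *Handbook of Robust Low-Rank and Sparse Matrix Decomposition*, Chapter 8. CRC Press, 2016.
15. R. Zhang, Y. Mei, J. Shi, and H. Xu. Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.
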